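\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}

\title{Course Allocation with Credits and Few Students:\\ Hardness and a Tight Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rodr\'iguez and Manlove defined four notions of stability for allocating students to courses that carry different numbers of credits. Under three of them a stable matching is NP-hard to find, whereas a master list of students makes all four easy. We ask how many students, and how much disagreement between courses, hardness requires. For coalition stability, two students and two courses that depart from a master list suffice, even with credits written in unary. With two students and only one such course, a coalition-stable matching always exists. Finding a maximum size coalition-stable or pair-size-stable matching is strongly NP-hard with two students and a master list. Pair and first-coalition stability behave differently. Finding a stable matching is again NP-hard with two students, but if credit limits and upper quotas are the only constraints, it takes pseudo-polynomial time for any fixed number $n$ of students. In this setting we determine the order of the exponent for pair stability. With credit limits at most $T\ge2$ there are at most $T^{O(n)}$ pair-stable matchings, and they can be listed in $T^{O(n)}$ time up to a polynomial factor. Under the Exponential Time Hypothesis, even deciding whether one exists requires exponent $\Omega(n)$.
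\end{abstract}

\noindent{\bf Keywords:} Course Allocation problem; credits; master list; stable matching; Exponential Time Hypothesis

\section{Introduction}
\subsection{Background and motivation}
University courses differ in workload, and each student may take only a limited number of credits. When courses also rank students, stability depends on which exchanges of courses a student is willing to make. Rodr\'iguez and Manlove \cite{RM} studied four answers, which in decreasing order of strength are \emph{pair}, \emph{first-coalition}, \emph{coalition} and \emph{pair-size} stability. They showed that if all courses follow one master list of students, then a matching that is stable in all four senses can be found in linear time.

Their hardness results are of two kinds. Under the last three notions, testing stability is hard with a single student, but only when credits are very large. The hardness results for finding a stable matching, or one of maximum size, hold with courses of one or two credits, but use an unbounded number of students. This leaves room for efficient algorithms when students are few and credits are moderate, or when almost every course follows the master list. In this paper we show how much room there is.

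Few students is a natural restriction in a second reading of the model. If each course has one place, we obtain {\sc hospitals/residents with sizes} ({\sc hrs}), with students as hospitals and courses as residents. The question is then how to place many groups of different sizes in a few large institutions.

\subsection{Related work}
McDermid and Manlove \cite{MM} proved that deciding whether a pair-stable matching exists in {\sc hrs} is NP-complete. Rodr\'iguez and Manlove \cite{RM} extended the hardness to first-coalition stability. They also proved that finding a maximum size stable matching under a master list is NP-hard for every notion except pair stability. A pair-size-stable matching can always be found in polynomial time \cite{BKLN,RM}. The remaining case, coalition stability, was left open in \cite{RM} and settled by Hu and Plaxton \cite{HP}. They gave an {\sc hrs} instance with three hospitals and no coalition-stable matching, and proved NP-hardness with sizes and capacities at most two. All these reductions use an unbounded number of students, and we know of no earlier hardness result for these search problems when that number is bounded.

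The number of institutions has been used as a parameter in other models. Chen, Ganian and Hamm \cite{CGH} showed that stable matching with diversity constraints is $\Sigma_2^P$-complete with four colleges. Their colleges have arbitrarily many quotas, while a student here has one credit limit. Boehmer and Heeger \cite{BH} showed that, in the presence of ties, finding a stable matching that covers all residents is W[1]-hard in the number of hospitals.

Our work is also related to counting. Karlin, Oveis Gharan and Weber \cite{KOW} proved that a {\sc stable marriage} instance with $n$ agents on each side has $2^{O(n)}$ stable matchings, and the base has since been reduced \cite{PP,KWY}. These proofs use the rotation poset, for which no counterpart is known when courses have different numbers of credits.

\subsection{Our contributions}
We name problems as in \cite{RM}. The prefixes {\sc ca-p}, {\sc ca-fc}, {\sc ca-c} and {\sc ca-ps} give the stability notion. The suffix {\sc -find} asks for a stable matching or a report that there is none, and {\sc -ml-max} asks for a maximum size stable matching under a master list. Let $n$ be the number of students, let $T\ge2$ bound their credit limits, and let $\Delta\le n$ bound the length of each course's preference list. Table \ref{tab:results} summarises the results.

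\begin{table}[h]\small\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Fixed $n\ge2$ & {\sc ca-p} & {\sc ca-fc} & {\sc ca-c} & {\sc ca-ps}\\ \hline
{\sc -find}, binary credits & NP-h [T\ref{thm:lower}] & NP-h [T\ref{thm:lower}] & NP-h [T\ref{thm:coalition}] & P \cite{RM}\\ \hline
{\sc -find}, unary credits & P [T\ref{thm:upper}] & P [T\ref{thm:rounds}] & NP-h [T\ref{thm:coalition}] & P \cite{RM}\\ \hline
{\sc -find}, exponent of $T$ & $\Theta(n)$ [T\ref{thm:lower},\ref{thm:upper}] & $\Omega(n)$, $O(n\Delta)$ [T\ref{thm:lower},\ref{thm:rounds}] & -- & --\\ \hline
{\sc -ml-max}, unary credits & P \cite{RM} & P [T\ref{thm:rounds}] & NP-h [T\ref{thm:max}] & NP-h [T\ref{thm:max}]\\ \hline
\end{tabular}
\caption{Complexity when credit limits and upper quotas are the only constraints. Here [T$i$] refers to Theorem $i$. Lower bounds on exponents assume the Exponential Time Hypothesis (ETH). All lower bounds hold with upper quotas $1$, and so apply to {\sc hrs}.}
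\label{tab:results}
\end{table}

There are two main results. The first is that {\sc ca-c-find} is strongly NP-hard with two students, even if only two courses depart from a master list (Theorem \ref{thm:coalition}). If either number is lowered to one, a coalition-stable matching always exists. Thus, for two students and unary credits, finding a coalition-stable matching is hard, although the problem is easy for the notions immediately above and below it.

The second is that, under the ETH, the best exponent of $T$ for {\sc ca-p-find} is $\Theta(n)$ (Theorems \ref{thm:lower} and \ref{thm:upper}). To show that the lower bound is tight, we prove that there are only $T^{O(n)}$ pair-stable matchings, whatever the number of courses and their upper quotas. This extends the theorem of \cite{KOW} to many-to-many markets with credits, by an argument that does not use rotations. We do not improve the base for {\sc stable marriage}.

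\subsection{Structure of the paper}
Section \ref{sec:model} gives the definitions. Sections \ref{sec:c}, \ref{sec:p} and \ref{sec:fc} deal with coalition, pair and first-coalition stability respectively. Section \ref{sec:end} lists the questions that remain.

\section{Model}\label{sec:model}
An instance of {\sc course allocation} ({\sc ca}) has a set $S$ of $n$ students and a set $C$ of $m$ courses. Each agent $x$ has a list $P(x)$ of acceptable agents on the other side, strictly ordered by $\succ_x$, and acceptability is mutual. A course $c$ has $O(c)$ credits and an upper quota $q^+(c)$, and a student $s$ has a credit limit $T(s)\le T$. All these numbers are positive integers. For a set of courses $D$, let $O(D)=\sum_{c\in D}O(c)$. We do not allow the additional downward-feasible constraints of \cite{RM}; our lower bounds remain valid if they are allowed. The notation $O^*(\cdot)$ hides a polynomial in the binary length of the input, of degree independent of $n$.

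For a set $M$ of acceptable pairs, $C_M(s)$ is the set of courses that $s$ \emph{holds}, and $S_M(c)$ is the set of students who hold $c$. We call $M$ a \emph{matching} if $O(C_M(s))\le T(s)$ and $|S_M(c)|\le q^+(c)$ for all $s$ and $c$. Its \emph{size} is $\sum_sO(C_M(s))$. A student is \emph{full} if $O(C_M(s))=T(s)$, and $M$ is \emph{student-complete} if everyone is full. An agent \emph{follows a master list} if its preferences are the restriction of that list. A course is \emph{private} if it is acceptable to just one student.

A course $c\in P(s)$ is \emph{available} to $s$ if fewer than $q^+(c)$ members of $S_M(c)$ are preferred by $c$ to $s$. Let $Y_M(s)$ be the set of such courses. It consists of $C_M(s)$ and the acceptable courses that have a vacancy or prefer $s$ to one of their students. The definitions of \cite{RM} can now be stated together.

\begin{definition}
Let $M$ be a matching. Let $\emptyset\ne B\subseteq Y_M(s)\setminus C_M(s)$ and $D\subseteq C_M(s)$ satisfy $O(C_M(s))-O(D)+O(B)\le T(s)$. Write $B\succ_sD$ if $s$ prefers each course in $B$ to each course in $D$. The exchange $(B,D)$ by $s$ gives
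\begin{enumerate}
\item a \emph{blocking pair} if $|B|=1$ and $B\succ_sD$;
\item a \emph{first-blocking coalition} if $O(B)\ge O(D)$ and her favourite course in $B\cup D$ lies in $B$;
\item a \emph{blocking coalition} if $O(B)\ge O(D)$ and $B\succ_sD$;
\item a \emph{size-blocking pair} if $O(B)\ge O(D)$, $B\succ_sD$ and $|B|=1$.
\end{enumerate}
The matching is \emph{pair-stable}, \emph{first-coalition-stable}, \emph{coalition-stable} or \emph{pair-size-stable} if it admits no exchange of the respective kind.
\end{definition}

Each of these properties implies the next \cite[Proposition 1]{RM}.

For $Y\subseteq P(s)$, the \emph{greedy set} $G_s(Y)$ is formed by scanning $Y$ from best to worst and taking each course that still fits within $T(s)$. Given $M$ and $s$, define
\[ r(c)=T(s)-O(\{d\in C_M(s):d\succ_sc\}). \]
Every course that $s$ holds satisfies $O(c)\le r(c)$. An available course that she does not hold gives a blocking pair exactly when $O(c)\le r(c)$. This proves the following.

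\begin{observation}\label{obs:greedy}
A matching $M$ is pair-stable if and only if each student $s$ holds exactly those $c\in Y_M(s)$ with $O(c)\le r(c)$, that is, $C_M(s)=G_s(Y_M(s))$.
\end{observation}

A set $A$ is \emph{lexicographically better} than $A'$ for $s$ if her favourite course in their symmetric difference lies in $A$. The greedy set is the lexicographically best subset of $Y$ within her limit. Taking $B=A\setminus C_M(s)$ and $D=C_M(s)\setminus A$ gives our second observation.

\begin{observation}\label{obs:lex}
A student $s$ has a first-blocking coalition if and only if some $A\subseteq Y_M(s)$ with $O(C_M(s))\le O(A)\le T(s)$ is lexicographically better than $C_M(s)$.
\end{observation}

\section{Finding a coalition-stable matching}\label{sec:c}
\subsection{Master lists}
We begin with maximum size matchings. We reduce from the NP-complete problem {\sc clique} \cite{GJ}, which asks whether a graph has $k$ pairwise adjacent vertices. With polynomially bounded credits, many sets of courses have the same total. The construction uses the order of the preference list to prevent these coincidences from creating blocking coalitions.

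\begin{theorem}\label{thm:max}
Deciding whether a student-complete coalition-stable matching exists is strongly NP-hard, even if there are two students, both sides follow master lists, and all upper quotas are $1$. The same holds for pair-size stability. Hence {\sc ca-c-ml-max} and {\sc ca-ps-ml-max} are strongly NP-hard under these restrictions.
\end{theorem}
\begin{proof}
Take a graph with vertices $1,\dots,N$ and edges $1,\dots,L$, where $2\le k\le N$ and $\binom k2\le L$. We build an instance $J$. For $i\in\{\pm1,\dots,\pm L\}$ and $j\in\{\pm1,\dots,\pm N\}$, create the following courses, each with a vector:
\begin{center}
\begin{tabular}{ll}
an \emph{edge course} $e_i$ & $(1,i,0,0)$,\\
a \emph{vertex course} $v_j$ & $(0,0,1,j)$,\\
a \emph{guard} $g_{i,j}$, if $|j|$ is an end of edge $|i|$ & $(1,i,-1,-j)$.
\end{tabular}
\end{center}
There are $m=2N+10L$ courses. Put $R=2m^2$. A course with vector $(z_3,z_2,z_1,z_0)$ has $\sum_tz_tR^t$ credits. This number is at least $2$ and is polynomially bounded, and $O(e_i)=O(g_{i,j})+O(v_j)$. The vector sum of any set of courses has entries of absolute value less than $R/2$. An integer has at most one base-$R$ expansion with such digits, so the total credits of a set determine its vector sum.

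The master list of courses contains the $e_i$ in increasing order of $i$, each followed immediately by its four guards, and ends with the $v_j$ in increasing order of $j$. The master list of students is $a\succ b$. Student $a$ finds every course acceptable, and $b$ every course except the guards. Their limits are
\[ T(b)=k(k-1)R^3+2kR,\qquad T(a)=O(C)-T(b)>0. \]

Suppose first that $J$ has a student-complete pair-size-stable matching. Every course is then assigned, so $a$ holds all guards. The courses of $b$ have vector sum $(k(k-1),0,2k,0)$, so she holds $k(k-1)$ edge courses and $2k$ vertex courses. If she holds $e_i$ and $|j|$ is an end of $|i|$, then she also holds $v_j$, as otherwise $(\{e_i\},\{g_{i,j},v_j\})$ gives a size-blocking pair for $a$. This applies to both signs of $j$. Her edge courses therefore represent at least $\binom k2$ edges on at most $k$ vertices, which form a clique of size $k$.

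Conversely, given such a clique, let $Z$ consist of both courses of each of its vertices and edges. Assign $Z$ to $b$ and everything else to $a$. Opposite indices cancel, so this matching is student-complete. No further course is available to $b$. Suppose that $(B,D)$ gives a blocking coalition for $a$. Then $B\subseteq Z$. Since $a$ is full, $O(B)=O(D)$, and so $B$ and $D$ have the same vector sum.

If $B$ contains only vertex courses, then so does $D$, because $B\succ_aD$. The third entries give $|B|=|D|$. The fourth entry is then strictly larger for $D$, a contradiction.

Otherwise $B$ and $D$ contain the same positive number of courses with first entry $1$. Among these courses, every second entry in $B$ is at most every second entry in $D$. As the sums agree, all these second entries equal a single value $i$. Hence $e_i$ is the only such course in $B$, and the only one in $D$ is a guard $g_{i,j}$. Every course of $B$ precedes that guard, so $B=\{e_i\}$. The rest of $D$ consists of vertex courses with vector sum $(0,0,1,j)$, and is therefore $\{v_j\}$. But $|j|$ is an end of an edge of the clique, so $v_j$ is held by $b$, a contradiction.

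The matching is thus coalition-stable. Since coalition stability implies pair-size stability, the reduction is correct for both notions. Finally, a student-complete matching is larger than any matching that is not, which gives the last statement.
\end{proof}

\subsection{Exceptions to a master list}
We now add five courses that make a stable matching impossible unless $b$ is full. Attaching an unstable gadget that can be switched off is a familiar device \cite{MM,CGH,HP}. Here the gadget must share its two students, and their credit limits, with the rest of the instance.

\begin{theorem}\label{thm:coalition}
Deciding whether a coalition-stable matching exists, and hence {\sc ca-c-find}, is strongly NP-hard, even if there are two students, all upper quotas are $1$, and all but two courses follow a master list.
\end{theorem}
\begin{proof}
Let $J$ be as in Theorem \ref{thm:max}, call its courses \emph{old}, and put $H=O(C)+1$. Form $J'$ by adding four \emph{short} courses $f_1,f_2,x,y$ with $H$ credits each, and a course $z$ with $2H-1$ credits. The students' lists and limits become
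\begin{align*}
a&:\ x\succ y\succ f_1\succ f_2\succ\text{her old list}, & T'(a)&=2H+T(a),\\
b&:\ f_1\succ f_2\succ x\succ z\succ y\succ\text{her old list}, & T'(b)&=3H-1+T(b).
\end{align*}
Courses $f_1$ and $f_2$ prefer $a$, courses $x$ and $y$ prefer $b$, and $z$ is private. Give each short course \emph{weight} $1$, and give $z$ weight $2$. Since $1\le T(a),T(b)<H$, a set of new courses fits the limit of $a$ exactly when its weight is at most $2$, and that of $b$ exactly when its weight is at most $3$. Let $F=\{(a,x),(a,y),(b,f_1),(b,z)\}$.

\begin{lemma}\label{lem:gadget}
Every coalition-stable matching in $J'$ contains $F$ and leaves $b$ full.
\end{lemma}
\begin{proof}\renewcommand{\qedsymbol}{\ensuremath{\blacksquare}}
Suppose that a short course $c$ is available to a student who does not hold it. Then her new courses already have the maximum weight, or she could exchange all her old courses for $c$. She also prefers each of her short courses to $c$, or she could swap one for $c$. So each student holds her best available short courses, as many as her weight bound allows.

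Let $b$ hold $t$ of the courses $x,y$. Then $a$ holds the other $2-t$, together with $t$ of the courses $f_1,f_2$. Exactly $2-t$ of $f_1,f_2$ are therefore available to $b$, as are $x$, $y$ and $z$.

Suppose that $b$ does not hold $z$. If $t=0$, she must hold $f_1$, $f_2$ and $x$, a contradiction. If $t=1$, just three short courses are available to her, so she holds both $x$ and $y$, again a contradiction. If $t=2$, her new courses are $x$ and $y$. She then blocks by taking $z$ and dropping $y$ and all her old courses, which total at most $2H-1$ credits.

Hence $b$ holds $z$ and exactly one short course. As $t\le1$, one of $f_1,f_2$ is available to her, so $t=0$. Thus she holds $f_1$, and $a$ holds $x$ and $y$. The exchange $(\{f_2,x\},\{z\})$ raises the credits of $b$ by exactly one, so it gives a blocking coalition unless she is full.
\end{proof}

Let $M'$ be coalition-stable in $J'$. By Lemma \ref{lem:gadget}, $M'=M\cup F$, where $M$ is a matching in $J$ in which $b$ is full. A blocking coalition of $M$ would block $M'$, so $M$ is coalition-stable. If an old course were unassigned, $a$ could add it, since $T(a)+T(b)=O(C)$. Hence $M$ is student-complete.

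Conversely, let $M$ be student-complete and coalition-stable in $J$, and suppose that $(B,D)$ gives a blocking coalition of $M\cup F$. If $B$ contains only old courses then so does $D$, and the exchange blocks $M$. So $B$ contains a new course, and by the weight bounds $D$ does too. This is impossible for $a$, who holds her two favourite courses. For $b$ it forces $z\in D$ and $B\subseteq\{f_2,x\}$. As she is full, $O(D)=O(B)\in\{H,2H\}$, so $D\setminus\{z\}$ has exactly one credit. This is impossible, because every course has at least two credits.

Thus $J'$ has a coalition-stable matching if and only if the graph has a clique of size $k$. All numbers in $J'$ are polynomially bounded.
\end{proof}

The two exceptional courses cannot be reduced to one.

\begin{proposition}\label{prop:one}
If there are two students and all but at most one course follow a master list, then a coalition-stable matching exists.
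\end{proposition}
\begin{proof}
A course with upper quota at least $2$ can be replaced by private copies, so assume that all upper quotas are $1$. Let the master list be $a\succ b$. By \cite[Proposition 2]{RM}, we may assume that one course $c^*$ prefers $b$ to $a$. Put $A_a=G_a(P(a)\setminus\{c^*\})$ and $A_b=G_b(P(b)\setminus A_a)$. If $c^*\in A_b$, these sets form a pair-stable matching by Observation \ref{obs:greedy}. Assume that $c^*\notin A_b$.

Consider exchanges within a student's limit that satisfy $B\succ_sD$ and $O(B)\ge O(D)$. Each is a lexicographic improvement, so any sequence of them is finite. Moreover, none decreases the total credits that she holds above any given course $c$: if a course of $D$ lies above $c$, then all of $B$ does. Hence a course that did not fit during her greedy scan is never acquired.

Let $a$ make such exchanges within $P(a)$, starting from $A_a$, until none remains. She ends with a set $A\subseteq A_a\cup\{c^*\}$, which is disjoint from $A_b$. Let $b$ then do the same within $(P(b)\setminus A)\cup\{c^*\}$, starting from $A_b$. She never acquires $c^*$, so the result is a matching. The sets within which the students made their exchanges are exactly their available sets, so it is coalition-stable.
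\end{proof}

\section{Finding a pair-stable matching}\label{sec:p}
\subsection{A lower bound}
We reduce from satisfiability of formulas in which every clause has between one and three literals and every variable occurs at most three times. This problem is NP-complete by a linear-size reduction from {\sc 3-sat} \cite{Tovey}. By the sparsification lemma \cite{IPZ}, the ETH therefore implies that, for some $\varepsilon>0$, it cannot be solved in $O^*(2^{\varepsilon N})$ time, where $N$ is the number of variables.

The idea is to let each base-$6$ digit of a credit limit act as a separate student. In this way $n$ students can simulate a market with $\Theta(n\log T)$ students.

\begin{theorem}\label{thm:lower}
For every fixed $n\ge2$, deciding whether a pair-stable matching exists is NP-hard with $n$ students, even if all upper quotas are $1$ and $\Delta\le2$. Under the ETH, there is a constant $\delta>0$, independent of $n$, such that this problem cannot be solved in $O^*(T^{\delta n}2^{\delta m})$ time. Both statements also hold for first-coalition stability.
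\end{theorem}
\begin{proof}
Put $k=\lfloor n/2\rfloor$ and take students $a_1,\dots,a_k,b_1,\dots,b_k$. We create a \emph{module} for each variable $x$, for each clause $K$, and for each occurrence of a literal $\ell$ in a clause $K$; the last are called \emph{wires}. Every module has its own courses and involves two students, $a\in\{a_1,\dots,a_k\}$ and $b\in\{b_1,\dots,b_k\}$. Distribute the variable modules evenly among the pairs $(a_i,b_i)$, and do the same for the clause modules. The wire $(\ell,K)$ involves student $a$ of the module for the variable of $\ell$, and student $b$ of the module for $K$. Any of the $n$ students who lies in no module has an empty list and is ignored.

Figure \ref{fig:modules} gives each course a \emph{weight}, and each student a \emph{digit} and a list within the module. Each of these lists ends with five further private courses of weight $1$, called \emph{fillers}. The clause module is based on the unstable instance of \cite[Example 1]{RM}, which derives from \cite{MM}. The fillers also play the part of the dummy courses in \cite[Theorem 4]{RM}.

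\begin{figure}[h]\small\centering
\begin{tabular}{|l|c|c|l|l|}
\hline
Module & Student & Digit & List (weights in brackets) & Shared courses\\ \hline
variable $x$ & $a$ & $4$ & $u\,(2)\succ v\,(3)\succ t_x\,(2)\succ t_{\neg x}\,(1)$ & $v:\ a\succ b$\\
 & $b$ & $3$ & $v\,(3)\succ u\,(2)$ & $u:\ b\succ a$\\ \hline
wire $(\ell,K)$ & $a$ & $1$ & $w\,(1)$ & $w:\ a\succ b$\\
 & $b$ & $1$ & $w\,(1)\succ f_{\ell,K}\,(1)$ & \\ \hline
clause $K$ & $a$ & $1$ & $c_2\,(1)\succ c_1\,(1)$ & $c_1:\ a\succ b$\\
 & $b$ & $2+|K|$ & $c_1\,(1)\succ c_3\,(2)\succ c_2\,(1)$ & $c_2:\ b\succ a$\\ \hline
\end{tabular}
\caption{The modules, without their fillers. Courses absent from the last column are private.}
\label{fig:modules}
\end{figure}

Give each module $Q$ an integer \emph{position} $p(Q)\ge0$. Modules that share a student receive different positions, variable modules lie above all wires, and wires lie above all clause modules. Each student belongs to $O(N/n+1)$ modules, so colouring each of the three types greedily uses $O(N/n+1)$ consecutive positions. A student's preference list is the concatenation of her lists in decreasing order of position.

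Course $t_\ell$ \emph{charges} every wire $(\ell,K)$, and course $f_{\ell,K}$ charges the module for $K$. In each case the course is private, and its student belongs to the charged module, which has a lower position. A course of weight $\omega$ in $Q$ has
\[ \omega\,6^{p(Q)}+\sum_{Q'\text{ charged by the course}}6^{p(Q')} \]
credits. The limit of a student is the sum, over her modules $Q$, of her digit in $Q$ times $6^{p(Q)}$. The construction takes polynomial time, $m=O(N)$, and $T=2^{O(N/n+1)}$.

\begin{lemma}\label{lem:digits}
Let $Y\subseteq P(s)$ contain all private courses of $s$. In each module $Q$, the greedy scan of $Y$ takes the same courses as a greedy scan by weights, with limit equal to the digit of $s$ in $Q$ minus the number of courses she has taken that charge $Q$. Moreover, $O(G_s(Y))=T(s)$.
\end{lemma}
\begin{proof}\renewcommand{\qedsymbol}{\ensuremath{\blacksquare}}
Keep a counter $d(Q)$ for each module of $s$, initially equal to her digit. When she takes a course, subtract its weight from the counter of its module, and $1$ from the counter of each module that it charges. Her unused credits always equal $\sum_Qd(Q)6^{p(Q)}$.

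Assume inductively that all counters lie in $\{0,\dots,5\}$ and that those of completed modules are $0$. Consider the next course, of weight $\omega$ in $Q$. If $\omega>d(Q)$ it does not fit, since fewer than $(d(Q)+1)6^{p(Q)}$ credits are unused. If $\omega\le d(Q)$ it fits, and no counter becomes negative. Indeed, each digit is at least the number of courses that charge it, so the counters charged by this course are still positive. The fillers then bring $d(Q)$ to $0$ by the end of the module.
\end{proof}

Private courses are always available. By Lemma \ref{lem:digits} and Observation \ref{obs:lex}, a student who does not hold $G_s(Y_M(s))$ has a first-blocking coalition. Hence pair stability and first-coalition stability coincide in this instance.

The availability of a course depends only on its own module. By Lemma \ref{lem:digits} and Observation \ref{obs:greedy}, the pair-stable matchings are therefore obtained by choosing a pair-stable matching in each module, in decreasing order of position, using weights as credits and the reduced digits as limits. We consider the three types.

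\begin{itemize}
\item A variable module has exactly two outcomes. Apart from fillers, either $a$ holds $\{u,t_x\}$ and $b$ holds $v$, or $a$ holds $\{v,t_{\neg x}\}$ and $b$ holds $u$. Call $\ell$ true if $t_\ell$ is assigned.
\item In a wire $(\ell,K)$ with $\ell$ true, $a$ has limit $0$, so $b$ takes $w$ and not $f_{\ell,K}$. If $\ell$ is false, $a$ takes $w$ and $b$ takes $f_{\ell,K}$.
\item In the module for $K$, the limit of $b$ is thus $2$ plus the number of true literals in $K$. If this is at least $3$, giving $c_1$ to $a$ and $c_3,c_2$ and the appropriate fillers to $b$ is pair-stable. If it is $2$, then $b$ takes $c_2$ exactly when $a$ does not hold $c_1$, while $a$ takes $c_1$ exactly when $b$ holds $c_2$. No outcome satisfies both conditions.
\end{itemize}

So a stable matching exists if and only if the formula is satisfiable. Finally, $T^{\delta n}2^{\delta m}=2^{O(\delta(N+n))}$, with an absolute implied constant. For a sufficiently small absolute $\delta$ and any fixed $n$, this is $O(2^{\varepsilon N})$.
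\end{proof}

In particular, the ETH excludes running time $f(n)(mT)^{o(n)}$ for every function $f$. The construction also gives many stable matchings. Give each of the $k$ pairs $j$ variable modules, at positions $0,\dots,j-1$, and nothing else. All limits are below $T=6^j$, and there are $2^{jk}\ge T^{\lfloor n/2\rfloor/3}$ pair-stable matchings.

\subsection{An algorithm that meets the bound}
We now show that both of these exponents have the right order. We process the courses in a random order and guess each student's response to each offer. Encoding a solution along a random order is the method of Paturi, Pudl\'ak and Zane \cite{PPZ}, and was applied to rotation posets in \cite{PP}. We bias the order towards courses with many credits, as in priority sampling \cite{DLT}. The main task is to show that $O(\log T)$ bits per student suffice.

Put $h=\lceil\log_2(4m)\rceil$. A \emph{seed} is a polynomial of degree at most $4$ over the field with $2^h$ elements, so there are $O(m^5)$ seeds. Associate a distinct field element with each course $c$. Let $\gamma_c$ be the number of leading zeros in the $h$-bit value of the seed at that element. For a uniformly random seed, any five of the $\gamma_c$ are independent (by interpolation), and $\Pr[\gamma_c\ge i]=2^{-i}$ for $0\le i\le h$. A seed is \emph{regular} if $\gamma_c<h$ for all $c$; this has probability at least $3/4$.

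The \emph{level} of $c$ is $\lceil\log_2O(c)\rceil+\gamma_c$. If the level is $j$, put $\lambda(c)=2^j$. Then
\begin{equation}\label{eq:tail}
\lambda(c)\ge O(c),\qquad \Pr[\lambda(c)\ge x]\le 2\,O(c)/x\quad\text{for all }x>0.
\end{equation}

For a given seed, Algorithm \ref{alg} defines a tree of choices. The \emph{weight} of a node is the product of the weights of the choices that lead to it. We explore only nodes of sufficiently large weight.

\begin{algorithm}[h]\small
\caption{The tree of choices for one seed}\label{alg}
\begin{algorithmic}[1]
\STATE initially no student has a marker;
\FOR{each course $c$, in non-increasing order of level}
 \FOR{each $s\in P(c)$, from best to worst, until $q^+(c)$ students have accepted $c$}
  \IF{$s$ has a marker and prefers $c$ to it}
   \STATE $s$ accepts $c$; \COMMENT{the offer is \emph{covered}}
  \ELSE
   \STATE $\rho:=\min\bigl(\{T(s)+1\}\cup\{O(d): s\text{ has declined }d\text{ and }d\succ_sc\}\bigr)$;
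   \STATE $\pi:=\min\{1,\max\{0,\rho-O(c)\}/\lambda(c)\}$;
   \STATE branch on three choices: $s$ declines $c$ (weight $1-\pi/2$); $s$ accepts $c$ (weight $\pi/4$); $s$ accepts $c$ and makes it her marker (weight $\pi/4$);
  \ENDIF
 \ENDFOR
\ENDFOR
\STATE output the accepted pairs if they form a pair-stable matching;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is an absolute constant $\kappa$ such that every {\sc ca} instance without downward-feasible constraints has at most $W^\kappa$ pair-stable matchings, where $W=\prod_{s\in S}(T(s)+1)$. They can be listed deterministically in $O^*(W^\kappa)$ time. In particular, {\sc ca-p-find} is solvable in $O^*(T^{O(n)})$ time for such instances.
\end{theorem}
\begin{proof}
We first bound a quantity that will be used twice. In a fixed sequence of distinct courses, call $c$ a \emph{$j$-record} if $c$ has level $j$, $\gamma_c<h$, and no earlier course in the sequence has level $j+1$.

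\begin{lemma}\label{lem:records}
For any fixed sequence and any $j$, the expected number of $j$-records is at most $32$.
\end{lemma}
\begin{proof}\renewcommand{\qedsymbol}{\ensuremath{\blacksquare}}
Let $p_i$ be the probability that the $i$th course $c_i$ has level $j+1$, and let $\mu_i=p_1+\dots+p_{i-1}$. The probability that $c_i$ has level $j$ and $\gamma_{c_i}<h$ is at most $2p_i$. Conditional on this event, the number of earlier courses of level $j+1$ is a sum of $4$-wise independent indicators with mean $\mu_i$. Its fourth central moment is at most $\mu_i+3\mu_i^2$. So if $\mu_i\ge1$, it is zero with probability at most $4/\mu_i^2$. For each integer $t\ge0$, the $p_i$ with $\mu_i\in[t,t+1)$ sum to at most $2$. The expected number of records is thus at most $4(1+\sum_{t\ge1}4/t^2)<32$.
\end{proof}

Fix a pair-stable matching $M$. Consider the run in which each student $s$ accepts exactly the courses of $C_M(s)$, and makes an uncovered accepted course $c$ her marker exactly when $\lambda(c)\le r(c)$. In this run, $s$ is offered exactly the courses of $Y_M(s)$. The run is a branch of the tree. Indeed, if an offer $c$ is covered by a marker $d$, then
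\[ O(c)\le\lambda(c)\le\lambda(d)\le r(d)\le r(c), \]
so $c\in C_M(s)$ by Observation \ref{obs:greedy}. Define the \emph{cost} of a choice to be minus the natural logarithm of its weight. For a seed that is not regular, count all costs as zero.

\begin{lemma}\label{lem:cost}
In the run for $M$, the expected total cost of the choices of a student $s$ is at most an absolute constant times $\Lambda=\ln(T(s)+1)$.
\end{lemma}
\begin{proof}\renewcommand{\qedsymbol}{\ensuremath{\blacksquare}}
Write $A=C_M(s)$ and $Y=Y_M(s)$. These sets and the function $r$ do not depend on the seed. For $c\in A$, the intervals $(r(c)-O(c),r(c)]$ are disjoint and lie in $(0,T(s)]$. Hence
\begin{equation}\label{eq:harmonic}
\sum_{c\in A}\frac{O(c)}{r(c)}\le\sum_{i=1}^{T(s)}\frac1i\le2\Lambda.
\end{equation}

\emph{Accepted offers.} Let $c\in A$ be uncovered. Any declined course $d\succ_sc$ satisfies $O(d)>r(d)\ge r(c)$, so $\rho\ge r(c)+1$. Writing $\ln^+x=\max\{0,\ln x\}$, the cost of accepting $c$ is therefore at most
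\[ \ln4+\ln^+\frac{\lambda(c)}{r(c)}+\ln\frac{r(c)+1}{r(c)-O(c)+1}. \]
Summed over all $c\in A$, the third terms telescope to at most $\Lambda$. By \eqref{eq:tail}, the second term has expectation
\[ \int_{r(c)}^\infty\Pr[\lambda(c)\ge x]\,\frac{dx}x\le\frac{2\,O(c)}{r(c)}, \]
so by \eqref{eq:harmonic} these terms contribute at most $4\Lambda$.

For the first terms we count the uncovered courses in $A$. By \eqref{eq:tail} and \eqref{eq:harmonic}, the expected number of $c\in A$ with $\lambda(c)>r(c)/2$ is at most $8\Lambda$. Any other uncovered $c\in A$ has a level $j$ with $2^{j+1}\le r(c)$. List the courses $d\in A$ with $r(d)\ge2^{j+1}$ from worst to best. Suppose that some $d$ before $c$ in this sequence has level $j+1$. Then $d$ was processed before $c$, and was either covered or made the marker. The marker only moves down the preference list, so $c$ would be covered. Hence, for a regular seed, $c$ is a $j$-record of this sequence. There are at most $\log_2T(s)$ possible values of $j$, so by Lemma \ref{lem:records} the expected number of such courses is at most $32\log_2T(s)$.

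\emph{Declined offers.} Let $c\in Y\setminus A$ have level $j$. Declining it costs $-\ln(1-\pi/2)\le\pi$. Now $2^j\pi$ is the number of integers $\theta$ with
\[ O(c)\le\theta<\min\{\rho,\ O(c)+2^j\}, \]
and each of them is at most $\min\{T(s),2^{j+1}\}$. For such a $\theta$, list the courses of $Y\setminus A$ with at most $\theta$ credits from best to worst. If a course before $c$ in this sequence had level $j+1$, it would already have been declined, giving $\rho\le\theta$. Hence, for a regular seed, $c$ is a $j$-record of this sequence. Applying Lemma \ref{lem:records} to each pair $(j,\theta)$ bounds the expected cost of all declined offers by
\[ 32\sum_{j\ge0}2^{-j}\min\{T(s),2^{j+1}\}\le32\,(2\log_2T(s)+4). \]
Since $\Lambda\ge\ln2$, every contribution is at most a constant times $\Lambda$.
\end{proof}

Summing over students, the run for $M$ has expected cost at most $\kappa_0\ln W$ for an absolute integer $\kappa_0$. Put $U=W^{4\kappa_0}$. By Markov's inequality, at most a quarter of the seeds give cost greater than $\ln U$, and at most a quarter are not regular. So for at least half of the seeds, $M$ is output at a leaf of weight at least $1/U$.

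The weights at each branching sum to $1$. Each tree therefore has at most $U$ leaves of weight at least $1/U$, and double counting shows that there are at most $2U$ pair-stable matchings. Likewise, each tree has at most $U$ nodes of weight at least $1/U$ at each depth, and its depth is at most $nm$. Exploring these nodes for every seed finds all pair-stable matchings in $O^*(U)$ time, as the weights are rationals of polynomial length and Observation \ref{obs:greedy} gives a polynomial-time test. Take $\kappa=4\kappa_0+1$.
\end{proof}

When all credits, limits and upper quotas equal $1$, we have $W=2^n$, and Theorem \ref{thm:upper} gives the $2^{O(n)}$ bound of \cite{KOW}.

\section{Finding a first-coalition-stable matching}\label{sec:fc}
Under first-coalition stability a student need not hold her greedy set. However, her choice from any set of available courses is still determined by its total credits. This is what separates the notion from coalition stability.

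\begin{theorem}\label{thm:rounds}
A {\sc ca} instance without downward-feasible constraints has at most $(T+1)^{n\Delta}$ first-coalition-stable matchings, and they can be listed in $O^*(T^{O(n\Delta)})$ time. Hence, for such instances with fixed $n$, {\sc ca-fc-find} and {\sc ca-fc-ml-max} are solvable in pseudo-polynomial time.
\end{theorem}
\begin{proof}
Let $M$ be first-coalition-stable. For $1\le i\le\Delta$, let $Y_i(s)$ consist of the courses in $Y_M(s)$ that rank $s$ in position $i$, and let $A_i(s)=C_M(s)\cap Y_i(s)$. Then $A_i(s)$ is the lexicographically best subset of $Y_i(s)$ with its total credits. Otherwise, replacing it by a better one would give a first-blocking coalition, by Observation \ref{obs:lex}.

Whether a course is available to its $i$th student depends only on which of its first $i-1$ students hold it. So the sets $A_j(s')$ with $j<i$ determine every $Y_i(s)$. By induction on $i$, the $n\Delta$ totals $O(A_i(s))\in\{0,\dots,T\}$ determine $M$.

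The lexicographically best subset with a prescribed total can be found in $O^*(T)$ time. Tabulate the subset sums up to $T$ of every suffix of the list, and then take each course whenever the total can still be reached. We try every vector of totals, reconstruct the candidate where possible, and check that it is a matching. By Observation \ref{obs:lex}, the same routine tests its stability.
\end{proof}

Theorem \ref{thm:lower} uses $\Delta=2$. So, under the ETH, the exponent for {\sc ca-fc-find} is $\Theta(n)$ for every fixed $\Delta\ge2$.

\section{Conclusion}\label{sec:end}
Two students already separate the stability notions of Rodr\'iguez and Manlove. Finding a stable matching is weakly NP-hard under pair and first-coalition stability, strongly NP-hard under coalition stability, and polynomial under pair-size stability. For pair stability, the number of stable matchings can be $T^{\Theta(n)}$ and no larger, and under the ETH the same order of exponent is needed to find one.

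We have not determined the exponent for first-coalition stability when course lists are unbounded; under the ETH it lies between $\Omega(n)$ and $O(n^2)$. Our reductions also use many different credit values when $n$ is fixed. It would be interesting to know whether {\sc ca-p-find} and {\sc ca-c-find} are fixed-parameter tractable in $n$ when every course has one or two credits.

\end{document}
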